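\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}

\begin{document}

\title{The Cost of Online Gradients in Recurrent Networks:\\
An Exact Cone Law, Cubic Time, and the Memory--Variance Trade-off}
\author{Claude}
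\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real-time recurrent learning (RTRL) computes the gradients of a recurrent network without storing its past inputs, but it keeps $\Theta(n^3)$ numbers for $n$ densely connected units. The methods that have reduced this memory since 1989 either approximate the gradient or restrict the architecture. We prove that for $\tanh$ networks one of these concessions is necessary. First, on any recurrent graph with generic weights and a nonsingular recurrent matrix, the least number of real registers with which any online program can compute exact gradients is \emph{exactly} $n+\sum_p|\V_p|$, where $\V_p$ is the downstream cone of parameter $p$. A single scalar input suffices to force this. RTRL restricted to cones is therefore optimal to the last register, and two stacked diagonal layers already need cubic memory. Second, a dense network needs at least $n^3/4$ operations per step, with no complexity assumption. This matches the $O(n^3)$ algorithms of 1992. Third, we construct bounded input streams, with neither vanishing nor exploding gradients, on which every unbiased estimator that keeps $M\ge n$ bits has relative second moment $\Omega(n^3/M)$. Sampling parameters uniformly attains this up to the word length. The main step uses Ax's transcendence theorem to treat all activations as free variables, although only the input can be chosen.
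\end{abstract}

\section{Introduction}

A recurrent network that learns from an endless stream needs the gradient of its current loss at each step. Backpropagation through time \cite{werbos} obtains it from a stored copy of the past, which grows without bound. RTRL \cite{rf,wz89} carries the derivative of the state with respect to every parameter forward instead. Its memory is bounded, but for $n$ units and $n^2$ weights it is $n^3$.

Can exact online gradients be computed with less? Counting the entries of the RTRL matrix does not answer this, because an algorithm need not store that matrix. The entries might satisfy hidden relations, and in \emph{linear} networks they do: with one input, $O(n)$ state variables generate all the sensitivities \cite{wp}. The same question arises for depth. One layer with diagonal recurrence has cheap exact gradients, but no cheap exact method is known for two. Irie, Gopalakrishnan and Schmidhuber \cite{irie} single this out as a basic limitation of RTRL, and it persists in current work \cite{elsayed}.

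Our starting point is the cost accounting of Khemais \cite{khemais}. A mutation of a computational graph affects only its downstream cone, so an engine that tests every site pays the sum of the cone sizes. RTRL can be read as such a sweep, with one infinitesimal mutation per parameter. This suggests that the cone sum is the true cost of online differentiation. In \cite{khemais} the sum describes one engine. We prove that, for online gradients, it binds every algorithm.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The cone law.} The reachable states and sensitivities fill an open subset of the space that the cones allow (Theorem~\ref{thm:reach}). The least memory for exact online gradients is consequently $n+\sum_p|\V_p|$ (Theorem~\ref{thm:cone}). This settles the dense case and the multi-layer case (Corollaries~\ref{cor:dense} and~\ref{cor:stack}).
\item \textbf{The time per step.} A program must also read that many registers in every short window. For dense networks the optimal time per step is $\Theta(n^3)$, a factor $n$ above batched backpropagation (Corollary~\ref{cor:dense}).
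\item \textbf{The memory--variance trade-off.} A cubic lower bound survives randomization, finite precision and constant relative error (Theorem~\ref{thm:approx}). It also holds for a linear diagonal recurrence placed above one nonlinear layer (Proposition~\ref{prop:lru}).
\end{enumerate}

\section{Related Work}

\paragraph{Exact online algorithms.} For dense networks RTRL takes $O(n^4)$ time per step. The hybrid of RTRL and backpropagation \cite{schmidhuber,wz95} and the Green's function method \cite{sun} reduce this to $O(n^3)$. All of them keep $\Theta(n^3)$ numbers. We know of no earlier lower bound for general algorithms that exceeds the size of the gradient itself.

\paragraph{Restricted architectures.} Diagonal recurrences and small independent modules make RTRL as cheap as inference \cite{mozer,javed,zucchet,irie}. Menick et al.\ \cite{menick} keep only the sensitivities that become nonzero within a fixed number of steps. With no limit on that number, their method is Algorithm~\ref{alg:rtrl} below. The upper bound in the cone law is therefore known, and our contribution is its converse.

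\paragraph{Approximations.} Unbiased estimators use rank-one sketches \cite{uoro}, Kronecker factors \cite{kf} or directional derivatives \cite{silver}. Benzing et al.\ \cite{ok} find the optimal compression step within the class of Kronecker sums. Theorem~\ref{thm:approx} makes no assumption on the form of the estimator. It is a worst-case statement, and so is compatible with the redundancy of the RTRL matrix observed on particular tasks \cite{merin}.

\paragraph{Borrowed tools.} The cone sum, and the comparison of interleaved with batched demands, come from \cite{khemais}. Pulling input directions back through inverse Jacobians is the standard test of accessibility in discrete-time control \cite{js}. Accessibility of the hidden state of a recurrent network was studied in \cite{adp}; we need it for the state together with all its sensitivities. Bounding real-valued information by a dimension is classical \cite{abelson}, and Lemma~\ref{lem:info} adapts the usual lower bound for the index problem \cite{knr}. The one deep result we use is Ax's theorem \cite{ax}.

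\section{Preliminaries}

\begin{definition}[Recurrent graph]
A recurrent graph has units $\V=\{1,\dots,n\}$, $m\ge1$ inputs, a set $O\subseteq\V$ of output units, and directed edges from units or inputs to units. Cycles and self-loops are allowed, but parallel edges are not. Every unit is reachable from an input and has a path, possibly empty, to $O$. The edge weights form matrices $W\in\R^{n\times n}$ and $U\in\R^{n\times m}$, where entry $(v,u)$ belongs to the edge $u\to v$. With biases $b\in\R^n$ and $a_0=0$, the network computes
\[
h_t=\tanh(a_t),\qquad a_{t+1}=Wh_t+Ux_{t+1}+b,\qquad y_t=h_t|_O .
\]
\end{definition}

Let $d(v)\in\{1,\dots,n\}$ be the distance from the inputs to $v$. Put $\din=\max_v d(v)$, let $\dout$ be the largest distance from a unit to $O$, and put $\Delta=\din+\dout$. We write $D_t$ for the diagonal matrix with entries $D_t(v)=1-h_t(v)^2$, and $\odot$ for the entrywise product.

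\begin{definition}[Cone sum]
A parameter $p$ is an edge weight or a bias. Its head $v(p)$ is the unit it feeds. Its cone $\V_p$ consists of $v(p)$ and all units reachable from $v(p)$. For a set $\Pp$ of trainable parameters, put
\[
N=n+\sum_{p\in\Pp}|\V_p| .
\]
The total number of parameters, trainable or not, is denoted by $P$.
\end{definition}

\begin{definition}[Generic weights]
The weights are generic if $W$ is nonsingular and, for each unit and each input, the weights on its outgoing edges are linearly independent over $\Q$.
\end{definition}

Generic edge weights are nonzero. Almost all weights are generic whenever the units can be covered by disjoint cycles, for instance when each unit has a self-loop.

\begin{definition}[Exact online program]
\label{def:program}
At step $t$ a program receives an item $(x_t,\ell_t)\in\R^m\times\R^O$. Before it sees the next item, it must print $y_t$ and the numbers
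\[
g_t^p=\big\langle \ell_t,\ \partial y_t/\partial p\big\rangle\qquad(p\in\Pp).
\]
The program is a possibly infinite tree of instructions on real registers, and it may depend arbitrarily on the weights. An instruction loads a coordinate of the current item, evaluates any continuous function of at most two registers, branches on whether a register is positive, prints a register, or advances to the next item. Each step must finish after finitely many instructions. The \emph{memory} is the largest number of registers whose contents are written before an advance and read after it.
\end{definition}

The vector $\ell_t$ is the derivative of the loss with respect to $y_t$. Under squared loss, every $\ell_t$ arises from some target. Functions such as division need only be continuous on their domains. Position in the tree is free, so counters, addresses and other discrete data cost nothing.

Put $R_t^p=\partial a_t/\partial p$. Let $z_{t+1}^p$ be $h_t(u)$ if $p$ is an edge from unit $u$, let it be $x_{t+1}(k)$ if $p$ is an edge from input $k$, and let it be $1$ if $p$ is a bias. The chain rule gives $R_0^p=0$ and
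\begin{equation}
\label{eq:aug}
a_{t+1}=Wh_t+Ux_{t+1}+b,\qquad R_{t+1}^p=WD_tR_t^p+z_{t+1}^p\,e_{v(p)} .
\end{equation}

\begin{algorithm}
\caption{One step of RTRL restricted to cones}
\label{alg:rtrl}
\begin{algorithmic}[1]
\State Read $(x_t,\ell_t)$ and compute $a_t$ by \eqref{eq:aug}
\For{each $p\in\Pp$}
\State Compute the entries of $R_t^p$ indexed by $\V_p$, by \eqref{eq:aug}
\State Print $g_t^p=\langle\ell_t,(D_tR_t^p)|_O\rangle$
\EndFor
\State Print $y_t$; keep only $a_t$ and the vectors $R_t^p|_{\V_p}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Locality of sensitivities]
\label{prop:local}
Algorithm~\ref{alg:rtrl} is exact and has memory at most $N$.
\end{proposition}

\begin{proof}
No edge leaves $\V_p$, so $W$ and $D_t$ preserve the coordinate subspace $\R^{\V_p}$. This subspace contains $e_{v(p)}$. By induction it contains every $R_t^p$.
\end{proof}

We call $\sigma_t=(a_t,(R_t^p)_{p\in\Pp})$ the \emph{augmented state}. It lies in the $N$-dimensional space $\X=\R^n\times\prod_p\R^{\V_p}$.

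\section{Reachable Sensitivities: One Input Fills Every Cone}
\label{sec:reach}

In this section the weights are generic, and \eqref{eq:aug} starts from an arbitrary fixed $\sigma_0\in\X$. The difficulty is that we control only the input, which may be one number per step. We get around it with the following special case of \cite[Theorem~3]{ax}.

\medskip\noindent\textbf{Ax's theorem.}
\emph{Let $f_1,\dots,f_r$ be real-analytic functions on $\R^q$ such that no nontrivial rational linear combination of them is constant. Then the field $\C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree over $\C$ at least $r$ plus the generic rank of the Jacobian of $(f_1,\dots,f_r)$.}
\medskip

Call $h_t(v)$ and $a_t(v)$ \emph{live} if $t\ge d(v)$. By induction on $t$, the other activations do not depend on the inputs.

\begin{lemma}[Activations are free variables]
\label{lem:free}
For every $T$, the inputs $x_t(k)$ and the live activations $h_t(v)$ with $t\le T$ are algebraically independent over $\C$, as functions of $(x_1,\dots,x_T)$.
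\end{lemma}

\begin{proof}
We use induction on $T$; the case $T=0$ is empty. Choose a real number $\kappa$ outside the rational span of the weights. We apply Ax's theorem to the $r_0$ live functions $2a_t(v)$ and the $q=mT$ functions $\kappa x_t(k)$. To check its hypothesis, suppose that
\[
\sum_{(t,v)\ \mathrm{live}}2\lambda_{t,v}\,a_t(v)+\sum_{t,k}\lambda'_{t,k}\,\kappa x_t(k)
\]
is constant, with rational coefficients. This is an affine form in the inputs up to time $T$ and the live activations up to time $T-1$. These are algebraically independent, by induction and because $x_T$ consists of new variables. Every coefficient of the form is therefore zero.

The coefficient of a live $h_{t-1}(u)$ is $2\sum_v\lambda_{t,v}W_{vu}$. By genericity, $\lambda_{t,v}=0$ for every edge $u\to v$. The coefficient of $x_t(k)$ is $2\sum_v\lambda_{t,v}U_{vk}+\lambda'_{t,k}\kappa$. Hence $\lambda'_{t,k}=0$, and $\lambda_{t,v}=0$ for every edge $k\to v$. Each live $a_t(v)$ is fed by an input or by a live $h_{t-1}(u)$, so the combination is trivial.

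The Jacobian has rank $q$, so the field in Ax's theorem has transcendence degree at least $r_0+2q$. Since $e^{2a}=(1+h)/(1-h)$, it lies in the field generated by the live $h_t(v)$, the $x_t(k)$ and the $e^{\kappa x_t(k)}$. These $r_0+2q$ generators must be algebraically independent.
\end{proof}

We use the lemma as follows. Take a polynomial in the symbols $x_t(k)$, $h_t(v)$ and $D_t(v)^{-1}$ that vanishes on all true trajectories. After clearing denominators, Lemma~\ref{lem:free} shows that it still vanishes when the live activations are given \emph{arbitrary} values in $(-1,1)$, unrelated to the inputs or to each other.

For $s\le t$, put $\Psi_{s,t}=(WD_s)^{-1}(WD_{s+1})^{-1}\cdots(WD_{t-1})^{-1}$.

\begin{lemma}[Inverse products explore the cone]
\label{lem:walks}
Let $c$ be a row vector and $w$ a column vector. Suppose that $c\,\Psi_{0,t}w=0$ for $t=1,\dots,n$ and all diagonal matrices $D_0,\dots,D_{n-1}$ with entries in $(0,1]$. Then $c(u)=0$ for every unit $u$ that lies in the support of $w$ or is reachable from it.
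\end{lemma}

\begin{proof}
Put $w'=W^{-1}w$. Expanding the product gives
\[
c\,\Psi_{0,t}w=\sum_{u_0,\dots,u_{t-1}}c(u_0)\,(W^{-1})_{u_0u_1}\cdots(W^{-1})_{u_{t-2}u_{t-1}}\,w'(u_{t-1})\prod_{s=0}^{t-1}D_s(u_s)^{-1}.
\]
Different sequences give different monomials, so every term vanishes. Thus $c$ vanishes on all units reachable from the support of $w'$ in at most $n-1$ steps in the graph of nonzero entries of $W^{-1}$. By Cayley--Hamilton, $W$ is a polynomial in $W^{-1}$. These units therefore include all those reachable from the support of $w'$ in the graph of $W$. Since $w=Ww'$, they include the support of $w$ and everything reachable from it.
\end{proof}

Let $A_t$ be the Jacobian of $\sigma_{t+1}$ with respect to $\sigma_t$. It maps $(\delta a,(\delta R^p))$ to
\begin{equation}
\label{eq:jac}
\begin{aligned}
\delta a'&=WD_t\,\delta a,\\
\delta R'^{\,p}&=WD_t\big(\delta R^p-2h_t\odot R_t^p\odot\delta a\big)+\mathbf 1[p=(u\to v)]\,D_t(u)\,\delta a(u)\,e_v,
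\end{aligned}
\end{equation}
where the last term is present only for edges between units. This map is block triangular, and its diagonal blocks are restrictions of $WD_t$ to invariant subspaces. Hence $A_t$ is invertible. The Jacobian $\Gamma$ of $\sigma_{t+1}$ with respect to $x_{t+1}$ is constant. Its $k$-th column has $a$-component $Ue_k$, has $R^p$-component $e_v$ if $p$ is the input edge $k\to v$, and is zero elsewhere.

\begin{lemma}[Every direction is eventually excited]
\label{lem:excite}
Let $\mu_0$ be a nonzero linear functional on $\X$, and put $\mu_t=\mu_0A_0^{-1}\cdots A_{t-1}^{-1}$. For some $t\in\{1,\dots,3n\}$ and some inputs, $\mu_t\Gamma\ne0$.
\end{lemma}

\begin{proof}
Suppose that $\mu_t\Gamma=0$ for all these $t$ and all inputs. Write $\mu_t=(c_t,(C_t^p)_p)$, where $c_t$ is a row vector and $C_t^p$ is a functional on $\R^{\V_p}$. By \eqref{eq:jac}, the relation $\mu_t=\mu_{t+1}A_t$ reads
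\begin{equation}
\label{eq:adj}
C_{t+1}^pWD_t=C_t^p,\qquad c_{t+1}WD_t=c_t+2\,(h_t\odot\eta_t)^{\top}-f_t ,
\end{equation}
where
\[
\eta_t(u)=\sum_{p:\,u\in\V_p}C_t^p(u)\,R_t^p(u),\qquad
f_t(u)=D_t(u)\sum_{p=(u\to v)}C_{t+1}^p(v).
\]
All sums over $p$ range over $\Pp$. By \eqref{eq:aug} and \eqref{eq:adj}, the entries of $\mu_t\Gamma$ are polynomials in the inputs, the activations and the $D_s(v)^{-1}$. Lemma~\ref{lem:free} therefore applies to them.

All activations are live from time $n$ on. Fix $x_1,\dots,x_n$ and $h_0,\dots,h_{n-1}$ at the values of one true trajectory, and rename time $n$ as time $0$. We now have a fixed $\mu_0\ne0$ and fixed vectors $R_0^p$. The variables $h_0,h_1,\ldots\in(-1,1)^n$ and $x_1,x_2,\dots$ are \emph{free}, and $\mu_t\Gamma=0$ identically for $t\le2n$. Two facts will be used repeatedly:
\begin{itemize}
\item $C_t^p=C_0^p\Psi_{0,t}$ and $f_t$ depend only on the matrices $D_s$, so they are even in every activation.
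\item $R_t^p$, $C_t^p$ and $\eta_t$ depend only on $h_0,\dots,h_{t-1}$ and $x_1,\dots,x_t$.
\end{itemize}

\emph{Step 1: $\eta_t=0$ for $t\le n$.} Solve \eqref{eq:adj} for $c_\tau$. For $\tau\le2n$ and each input $k$ this gives
\[
0=\mu_\tau\Gamma e_k=F+2\sum_{s<\tau}\sum_{u}h_s(u)\,\eta_s(u)\,(\Psi_{s,\tau}Ue_k)(u),
\]
where $F$ is even in every activation. Fix $t<\tau$ and a unit $u$. The term indexed by $(s,u')$ is odd in $h_s(u')$, so averaging over the signs of all activations after time $t$ removes the terms with $s>t$. It leaves the other terms unchanged. Among them, only the one indexed by $(t,u)$ is odd in $h_t(u)$, and the rest are even in it. Therefore
\[
h_t(u)\,\eta_t(u)\,(\Psi_{t,\tau}Ue_k)(u)=0\quad\text{identically}.
\]
Choose an input $k$ from which $u$ is reachable. By Lemma~\ref{lem:walks} with $c=e_u^\top$, the last factor is a nonzero rational function for some $\tau\in\{t+1,\dots,t+n\}$. Hence $\eta_t(u)=0$ identically.

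\emph{Step 2: every $C_0^p$ is zero.} Let $1\le t\le n$ and write $D=D_{t-1}$. Substituting \eqref{eq:aug} into $\eta_t(v)=0$ gives
\[
0=\sum_{p:\,v\in\V_p}\big(C_{t-1}^pD^{-1}W^{-1}e_v\big)\,\big(WDR_{t-1}^p\big)(v)
\;+\sum_{p:\,v(p)=v}z_t^p\,C_t^p(v).
\]
The first sum and the coefficients $C_t^p(v)$ do not involve $x_t$, and they depend on $h_{t-1}$ only through $D$. The parameters with head $v$ have distinct sources. Taking the odd part in $h_{t-1}(u)$ shows that $C_t^p(v)=0$ if $p$ is the edge $u\to v$. Taking the coefficient of $x_t(k)$ shows the same if $p$ is the edge $k\to v$.

What remains is the first sum, which is homogeneous of degree $0$ in $D$, and the bias term, if there is one, which is homogeneous of degree $-1$. Replacing $D$ by $D/2$ shows that the bias term vanishes as well. So for every $p\in\Pp$,
\[
C_0^p\,\Psi_{0,t}\,e_{v(p)}=C_t^p(v(p))=0\qquad(t=1,\dots,n).
\]
By Lemma~\ref{lem:walks}, $C_0^p$ vanishes on the whole cone $\V_p$.

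\emph{Step 3: $c_0$ is zero.} All $C_t^p$ are now zero, so $c_t=c_0\Psi_{0,t}$ and $0=\mu_t\Gamma=c_0\Psi_{0,t}U$. Every unit is reachable from an input, so Lemma~\ref{lem:walks} gives $c_0=0$. This contradicts $\mu_0\ne0$.
\end{proof}

\begin{theorem}[Full-dimensional reachability]
\label{thm:reach}
For generic weights, every $\sigma_0\in\X$ and every $T\ge3nN$, the map $(x_1,\dots,x_T)\mapsto\sigma_T$ has rank $N$ on an open dense subset of $\R^{mT}$.
\end{theorem}

\begin{proof}
Take any input sequence, and let $\mathcal T\subseteq\X$ be the range of the Jacobian of its final state. Rename that state $\sigma_0$. If we append $t\ge1$ inputs, the new range contains both $A_{t-1}\cdots A_0\mathcal T$ and the range of $\Gamma$. The $A_s$ are invertible, so appending inputs never lowers the rank.

If $\mathcal T\ne\X$, choose $\mu_0\ne0$ that vanishes on $\mathcal T$, and append the $t\le3n$ inputs given by Lemma~\ref{lem:excite}. Then $\mu_t$ vanishes on $A_{t-1}\cdots A_0\mathcal T$ but not on the range of $\Gamma$, so the rank grows. Starting from the empty sequence, we reach rank $N$ within $3nN$ steps, and we pad to length $T$. Some $N\times N$ minor is thus a nonzero analytic function on $\R^{mT}$. It is nonzero on an open dense set.
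\end{proof}

\begin{remark}[Why counting entries is not enough]
The theorem fails if $\tanh$ is replaced by the identity. With one input, each sensitivity is then a linear filter of the input, plus a term that does not depend on the input. The filters share the denominator $\det(I-zW)^2$ and have numerators of degree $O(n)$, so $O(n)$ registers generate all of them \cite{wp}. The cones are the same in both networks. The nonlinearity enters the proof through the term $h_t\odot\eta_t$ in \eqref{eq:adj}.
\end{remark}

\section{Exact Online Cost: Memory and Time}
\label{sec:exact}

It remains to show that a program can forget no direction of $\sigma_t$. A \emph{continuation} is a sequence of $\Delta$ items. Its \emph{answers} from a state $\sigma\in\X$ are the values $y_t$ and $g_t^p$ that Algorithm~\ref{alg:rtrl} prints when started at $\sigma$.

\begin{lemma}[Short continuations reveal the state]
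\label{lem:observe}
Let the weights be generic, let $\sigma\in\X$, and let $\Omega$ be a nonempty open set of continuations. There are $n$ continuations in $\Omega$ whose answers together are an injective function of the starting state on a neighbourhood of $\sigma$.
\end{lemma}

\begin{proof}
Start at $\sigma_0=\sigma$ and extend $\ell_t$ by zero outside $O$. The derivative of $\langle\ell_t,y_t\rangle$ with respect to $a_0$ is the row vector
\[
\phi_t=\ell_t^\top D_tWD_{t-1}\cdots WD_0 .
\]
We claim that these vectors span $\R^n$ as the continuation ranges over $\Omega$ and $1\le t\le\Delta$. Otherwise they all annihilate some $\xi\ne0$. By analyticity they then do so for all continuations. Hence $e_o^\top D_tW\cdots WD_0\,\xi=0$ for all $o\in O$, all such $t$ and all inputs.

Put $s=\din$. By Lemma~\ref{lem:free} we may fix $D_0,\dots,D_{s-1}$ at true values and let $D_s,\dots,D_\Delta$ vary freely. The vector $\xi'=WD_{s-1}\cdots WD_0\,\xi$ is nonzero. Pick $u$ with $\xi'(u)\ne0$, and a path of length $j\le\dout$ from $u$ to some $o\in O$. In the expansion of $e_o^\top D_{s+j}W\cdots WD_s\xi'$, different walks give different monomials, and this path has a nonzero coefficient. This contradiction proves the claim.

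Choose $n$ pairs of a continuation and a time whose vectors $\phi_t$ form an invertible matrix $\Phi$. By the inverse function theorem, the $n$ numbers $\langle\ell_t,y_t\rangle$ determine $a_0$ near $\sigma$, and $\Phi$ stays invertible there. By \eqref{eq:aug}, for each $p$ the $n$ numbers $g_t^p$ equal $\Phi R_0^p$ plus a function of $a_0$. They therefore determine $R_0^p$.
\end{proof}

\begin{theorem}[Cone law]
\label{thm:cone}
Fix a recurrent graph, generic weights and a set $\Pp$ of trainable parameters.
\begin{enumerate}
\item[(i)] The least memory of an exact online program is exactly $N=n+\sum_{p\in\Pp}|\V_p|$.
\item[(ii)] For every exact online program and every stream length, there is a nonempty open set of streams on which the program executes at least $N/2$ instructions in every $\Delta$ consecutive steps after step $3nN$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:local} gives the upper bound in (i). For the lower bounds, fix a program and a stream length.

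\emph{One execution path.} We walk down the program tree while maintaining a compact box of streams with nonempty interior. All streams in the box have followed the same path so far, so the registers are continuous functions on it. Consider a test $f>0$. If $f$ is positive at an interior point, we shrink the box until $f>0$ throughout. Otherwise $f\le0$ on the whole box, by continuity. The nested boxes have a common point, and the program finishes on that stream, so the walk ends. We obtain an open box $\mathcal B$ of streams that share one execution path.

\emph{The registers read in a window.} Consider steps $T+1,\dots,T+\Delta$, where $T\ge3nN$. Suppose that in this window the path reads $r$ registers whose contents were written before the window. Their contents form a continuous function $\rho$, with values in $\R^r$, of the first $T$ items. On $\mathcal B$, the answers in the window are determined by $\rho$ and the items in the window.

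\emph{An injective slice.} Fix $\ell_1,\dots,\ell_T$ within $\mathcal B$. By Theorem~\ref{thm:reach}, the box contains a past $(x_1,\dots,x_T)$ at which $\sigma_T$ has rank $N$. Choose $N$ input coordinates with a nonzero minor and freeze the others. On a small open subset of the resulting copy of $\R^N$, the map to $\sigma_T$ is injective.

Apply Lemma~\ref{lem:observe}, taking for $\Omega$ the continuations that $\mathcal B$ allows, and shrink the subset so that $\sigma_T$ stays in the neighbourhood provided. Two pasts in the subset with the same value of $\rho$ have the same answers to all continuations in $\Omega$. So they have the same $\sigma_T$, and they are equal. Thus $\rho$ is a continuous injection from an open subset of $\R^N$ into $\R^r$. Invariance of domain gives $r\ge N$.

This proves (i). It also proves (ii), because $\mathcal B$ does not depend on the window and an instruction reads at most two registers.
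\end{proof}

The matching time bound is the known hybrid scheme \cite{schmidhuber,wz95}. We include its proof to confirm that it answers at every step.

\begin{proposition}[Hybrid evaluation]
\label{prop:hybrid}
Exact online gradients can be computed in amortized time $O(nP)$ per step, with memory $N+O(n(n+m))$.
\end{proposition}

\begin{proof}
Let $t_0$ be the last multiple of $n$. Store $\sigma_{t_0}$, together with the inputs and activations since $t_0$. To answer at step $t$, backpropagate $\ell_t$ to time $t_0$, at cost $O(nP)$. Then add to each parameter's derivative the inner product of the resulting adjoint with $R_{t_0}^p$, at total cost $O(nP)$. Once every $n$ steps, apply the same procedure to each of the $n$ coordinates of $a_t$. This computes $\sigma_t$ at cost $O(n^2P)$.
\end{proof}

\begin{corollary}[Dense networks]
\label{cor:dense}
Suppose all edges are present, all parameters are trainable, the weights are generic and $1\le m\le n$. The least memory is $n+n^2(n+m+1)$. The least long-run time per step is at least $n^3/4$ and at most $O(n^3)$. This holds even with one input and one output.
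\end{corollary}

\begin{proof}
Every cone is $\V$, $P=n(n+m+1)$ and $\Delta\le2$. Apply Theorem~\ref{thm:cone} and Proposition~\ref{prop:hybrid}.
\end{proof}

In the usual stacked network, a layer reads the layer below it within the same step:
\[
\alpha_t^j=W^j\tanh(\alpha_{t-1}^j)+U^j\tanh(\alpha_t^{j-1})+b^j\qquad(j=1,\dots,L).
\]
Here $\tanh(\alpha_t^0)$ stands for $x_t$, the initial values $\alpha_0^j$ are zero, and layer $L$ is the output. We take the input and all layers to have width $d$.

\begin{corollary}[Stacked diagonal layers]
\label{cor:stack}
Suppose each $W^j$ is diagonal, each $U^j$ is dense, all parameters are trainable and the weights are generic. The least memory is
\[
N=Ld+(d^2+2d)\Big(L+d\binom L2\Big).
\]
For $L=1$ this is $\Theta(d^2)$. For each fixed $L\ge2$, the least memory and the least long-run time per step are both $\Theta(d^3)$.
\end{corollary}

\begin{proof}
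Layer $j$ has $d^2+2d$ parameters, each with a cone of size $1+(L-j)d$. This gives the formula. The proofs of Propositions~\ref{prop:local} and~\ref{prop:hybrid} apply when the layers are evaluated in order, which gives the upper bounds.

For the lower bounds, freeze $x_1,\dots,x_{L-1}$ and put $a_t^j=\alpha^j_{t-j+1}$. From time $L-1$ on, these variables and their derivatives obey \eqref{eq:aug}. The graph has the same cones, its matrix $W$ is triangular with nonzero diagonal, and $\Delta=2L-1$. The output of the stack at step $t$ is the output of this graph at step $t+L-1$.

Repeat the proof of Theorem~\ref{thm:cone} with $T\ge3nN+L$ and a window of $\Delta+L-1$ steps, freezing the first $L-1$ inputs of the window. Theorem~\ref{thm:reach} allows any initial state, and the $A_t$ are invertible. So $\sigma_{T+L-1}$ has rank $N$ in the inputs up to time $T$. By Lemma~\ref{lem:observe}, the answers printed in the window determine it locally. Each such window therefore reads at least $N$ registers written before it.
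\end{proof}

\begin{remark}[Batching saves time but not memory]
Suppose a program prints each $y_t$, but prints only the sum $\sum_tg_t$, at the end of the stream. Backpropagation does this in time $O(P)$ per step. For dense networks, interleaving the gradient demands thus costs a factor $\Theta(n)$. The memory bound $N$ still holds for the batched task. Let the stream end with the window. The printed sum is affine in the window's vectors $\ell_t$, and its linear part determines the window's $g_t$, so the same proof applies.
\end{remark}

\begin{remark}[Rational weights]
Irrational weights are only a device of the proof. Consider the determinant of the $N$ answers used in Lemma~\ref{lem:observe} with respect to the $N$ chosen inputs. It is analytic in the weights, the past and the continuations, and the proof exhibits a point where it is nonzero. For all weights outside a closed null set, it is therefore a nonzero analytic function of the other variables, and so is nonzero somewhere in every box. If a graph admits generic weights at all, part (i) of Theorem~\ref{thm:cone} thus holds on an open set of weights of full measure.
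\end{remark}

\section{Approximate Gradients: What Less Memory Can Buy}
\label{sec:approx}

A dimension count leaves open the possibility that most directions are numerically negligible. We now rule this out in the worst case. An \emph{$M$-bit estimator} keeps $M$ bits between steps. It has unlimited computation within a step, and free access to the weights, the time and a random seed. It is \emph{unbiased} if, on every stream, its mean over the seed is the true gradient. Matrix norms below are Frobenius norms, and second moments are assumed finite.

\begin{lemma}[Information bound]
\label{lem:info}
Let $\varepsilon$ be uniform on $\{\pm1\}^q$. Let $L_i$, for $i$ in a finite set, be linear maps with $\sum_i\|L_i\xi\|^2=c\|\xi\|^2$ for all $\xi$, where $c>0$. Let $Z$ be a function of $\varepsilon$ and an independent seed that takes at most $2^B$ values. Draw $i$ uniformly and independently, put $G=L_i\varepsilon$, and let $\widehat G$ be a function of $Z$, $i$ and the seed. For every $\gamma\ge2B\ln2/q$,
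\begin{equation}
\label{eq:info}
\big(\E\langle\widehat G,G\rangle\big)^2\le\gamma\,\E\|\widehat G\|^2\,\E\|G\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\varepsilon$ be the conditional mean of $\varepsilon$ given $Z$ and the seed. By Pinsker's inequality and the independence of the coordinates,
\[
\tfrac12\,\E\|\bar\varepsilon\|^2\le\sum_kI(\varepsilon_k;Z\mid\text{seed})\le I(\varepsilon;Z\mid\text{seed})\le B\ln2 .
\]
Averaging over $i$ gives $\E\|L_i\bar\varepsilon\|^2\le\gamma\,\E\|G\|^2$. Since $\E\langle\widehat G,G\rangle=\E\langle\widehat G,L_i\bar\varepsilon\rangle$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{theorem}[Memory--variance trade-off]
\label{thm:approx}
Let $n\ge2$ be a power of two. Consider the dense network with $n$ units, $n$ inputs and $O=\V$. There are weights and a distribution on streams of length $T=4n^2+1$ with the following properties. All input coordinates lie in $[-6,6]$, and all singular values of $\partial h_t/\partial h_s$, for $s<t$, lie in $[1/2,2]$. Let $G=\nabla_W\langle\ell_T,y_T\rangle$. Then $\E\|G\|^2>0$, and every $M$-bit estimator $\widehat G$ satisfies \eqref{eq:info} with $\gamma=3(M+n)/n^3$. In particular,
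\[
\E\|\widehat G-G\|^2\ge\Big(1-\frac{3(M+n)}{n^3}\Big)\E\|G\|^2,
\qquad\text{and, if it is unbiased,}\qquad
\E\|\widehat G\|^2\ge\frac{n^3}{3(M+n)}\,\E\|G\|^2 .
\]
\end{theorem}

\begin{proof}
\emph{The network.} Index the units modulo $n$. Take $(Wh)(v)=4h(v-1)$, $U=I$ and $b=0$. The inputs $x_t=\operatorname{artanh}(h_t)-Wh_{t-1}$ realize any prescribed activations. We use their magnitudes to steer the gradient and their signs to carry data.

\emph{Magnitudes.} Let $H$ be an $n\times n$ Hadamard matrix. Split the times $2,\dots,T$ into $4n$ blocks of length $n$. Label the blocks in lexicographic order by $(k,j,\chi)\in\{0,1\}\times\{1,\dots,n\}\times\{\pm1\}$. Let $r\in\{0,\dots,n-1\}$ be the position of a time within its block. For $t$ in block $(k,j,\chi)$ put
\[
\omega_t(i)=(3+\chi H_{ij})/2\in\{1,2\}.
\]
Also put $\omega_1=\omega_{2n^2+1}$ and $\omega_{T+1}\equiv1$. For $1\le t\le T$, define $|h_t|$ by
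\[
4D_t(i-T+t)=\omega_t(i)/\omega_{t+1}(i).
\]
Then $h_t(v)^2\in\{1/2,3/4,7/8\}$, which gives the bound on the inputs. The products of these factors telescope. Hence $\partial h_t/\partial h_s$ is a permutation matrix with its nonzero entries replaced by numbers in $\{1/2,1,2\}$. Likewise $\partial h_T(i)/\partial a_t(v)$ equals $\omega_t(i)/4$ if $v\equiv i-T+t$, and is zero otherwise. Since $h_0=0$,
\begin{equation}
\label{eq:lanes}
\frac{\partial h_T(i)}{\partial W_{vu}}=\frac14\sum_{\substack{2\le t\le T\\ t\equiv T-i+v\ (\mathrm{mod}\ n)}}\omega_t(i)\,h_{t-1}(u).
\end{equation}

\emph{Signs.} Draw $q=(n-1)n^2$ uniform signs $\varepsilon_{r,j,u}$, with $r\ge1$. Let $t$ have position $r$ in block $(k,j,\chi)$. If $r\ge1$, then $\omega_{t-1}=\omega_t$, so every entry of $h_{t-1}$ has magnitude $\sqrt3/2$. In this case give $h_{t-1}(u)$ the sign $\chi\varepsilon_{r,j,u}$. If $r=0$, give it the sign $(-1)^k$. Take $h_T$ positive.

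All times in the sum \eqref{eq:lanes} have the same position $r$, and for fixed $i$ the map $v\mapsto r$ is a bijection. If $r=0$, the terms at times $t$ and $t+2n^2$ cancel, because $\omega_1,\dots,\omega_T$ has period $2n^2$. If $r\ge1$, the identity $\sum_\chi\chi(3+\chi H_{ij})/2=H_{ij}$ gives
\[
\frac{\partial h_T(i)}{\partial W_{vu}}=\frac{\sqrt3}{4}\sum_jH_{ij}\,\varepsilon_{r,j,u}.
\]
Since $H^\top H=nI$, the maps $L_i:\varepsilon\mapsto\nabla_Wh_T(i)$ satisfy the hypothesis of Lemma~\ref{lem:info}.

\emph{The estimator.} Take $\ell_t=0$ for $t<T$, and $\ell_T=e_i$ with $i$ uniform. Let $Z$ consist of the memory before step $T$ and of $x_T$, which depends on only $n$ signs. Lemma~\ref{lem:info} applies with $B=M+n$, and $2\ln2/q\le3/n^3$. The first consequence follows by expanding $\E\|\widehat G-G\|^2$, applying \eqref{eq:info}, and minimizing over $\E\|\widehat G\|^2$. The second follows because an unbiased estimator has $\E\langle\widehat G,G\rangle=\E\|G\|^2$.
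\end{proof}

\begin{remark}[A matching estimator]
Choose $k$ of the $n^2$ recurrent weights uniformly, run Algorithm~\ref{alg:rtrl} on them, multiply the results by $n^2/k$, and report zero for the others. This keeps $n(k+1)$ registers, is unbiased, and has second moment $(n^2/k)\|G\|^2$ on every stream. With $M$ registers, where $2n\le M\le n^3$, the ratio is $O(n^3/M)$. The two bounds differ only by a constant and by the use of registers in place of bits.
\end{remark}

The same encoding applies to the linear diagonal recurrences used in \cite{zucchet}, as soon as a nonlinear layer lies below one.

\begin{proposition}[Linear recurrence above a nonlinear layer]
\label{prop:lru}
Let $d\ge2$ be a power of two. Consider
\[
s_0=0,\qquad s_t=\Lambda s_{t-1}+K\tanh(x_t'+Bx_t''),
\]
with inputs $x_t',x_t''\in\R^d$, state $s_t\in\C^d$ and diagonal $\Lambda$. The outputs are the real and imaginary parts of $s_t$. There are weights and a distribution on bounded streams of length $T=2d^2$ on which every $M$-bit estimator of $G=\nabla_B\langle\ell_T,y_T\rangle$ satisfies \eqref{eq:info} with $\gamma=2(M+d)/d^3$, and $\E\|G\|^2>0$.
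\end{proposition}

\begin{proof}
Let $\zeta$ be a primitive $d$-th root of unity and $H$ a $d\times d$ Hadamard matrix. Take $\Lambda_{ii}=\zeta^i$, let $K$ be the all-ones matrix, and take $B=0$. Split time into $2d$ blocks $(j,\chi)$ of length $d$. At position $r\in\{0,\dots,d-1\}$ of block $(j,\chi)$, choose $x_t'\ge0$ with $1-\tanh^2x_t'(v)=(3+\chi H_{vj})/8$, and put $x_t''(u)=\chi\varepsilon_{r,j,u}$ for $d^3$ uniform signs. Then
\[
\frac{\partial s_T(i)}{\partial B_{vu}}=\frac14\sum_{r,j}\zeta^{i(T-1-r)}H_{vj}\,\varepsilon_{r,j,u}.
\]
This is a nonzero multiple of a unitary transform of $\varepsilon$. Let $\ell_t=0$ before time $T$, and let $\ell_T$ select one of the $2d$ outputs uniformly. The last input depends on $d$ signs, so Lemma~\ref{lem:info} applies with $M+d$ bits.
\end{proof}

\section{Worked Instances}

Table~\ref{tab:instances} evaluates the cone law on standard architectures. Its entries are consequences of the theorems; we report no measurements.

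\begin{table}[htbp]
\centering
\caption{Least memory for exact online gradients, with generic weights and all $P$ parameters trainable.}
\label{tab:instances}
\begin{tabular}{lll}
\toprule
Architecture & Cone size & Least memory\\
\midrule
One diagonal layer & $1$ & $n+P$\\
Independent dense modules of $k$ units & $k$ & $n+kP$\\
Strongly connected, however sparse & $n$ & $n+nP$\\
$L$ diagonal layers of width $d$ & $1+(L-j)d$ in layer $j$ & $n+P\big(1+d(L-1)/2\big)$\\
\bottomrule
\end{tabular}
\end{table}

Memory proportional to the parameter count is possible exactly when the average cone has bounded size. Sparsity does not achieve this if the graph stays strongly connected. Diagonal recurrence does not achieve it in a deep network either. Six diagonal layers of width $512$ have about $1.6\times10^6$ parameters and need about $2.0\times10^9$ registers. As $L$ grows, the ratio of the unstructured RTRL memory $n+nP$ to the optimum tends to $2$. This is the sweep ratio that \cite{khemais} finds for uniform depth profiles. Here it limits the saving available to any exact algorithm.

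\section{Limitations}

The weights are held fixed along the stream, as in the usual derivation of RTRL. The cone law is proved for $\tanh$ units and does not cover gated cells or piecewise linear activations. Some condition on $W$ is necessary, since in an acyclic graph the last $n$ inputs determine everything. We have not characterized the graphs on which $W$ is always singular. The horizon $3nN$ is probably not optimal.

The time bound is for the real-register model of Definition~\ref{def:program}. It meets Proposition~\ref{prop:hybrid} when $\Delta$ is bounded and $N=\Omega(nP)$, but a gap remains for other graphs. The bounds of Section~\ref{sec:approx} use particular weights and streams with long memory. Contractive networks forget quickly and can be approximated well by truncation. Finally, all our results concern computing gradients. A learning rule may succeed on a task without computing them.

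\section{Conclusion}

For generic $\tanh$ networks, the memory needed for exact online gradients is the number of units plus the sum of the downstream cones of the parameters. RTRL restricted to those cones is optimal. Dense networks need cubic memory and cubic time per step, and so do stacks of two or more diagonal layers. In the worst case, an unbiased estimator for a dense network that saves a given factor in memory must increase its second moment by about the same factor. Within this class of networks, cheap exact online gradients require an architecture whose cones are small on average.

\end{document}
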